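# The Largest Gain from Opportunistic Advertisement Scheduling: Extremal Stationary Chains for the Multiple Stopping Time POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A live channel that times its advertisements by viewer engagement can earn more than one that shows them periodically. Krishnamurthy, Aprem and Bhatt modelled this as a discounted multiple stopping problem for a hidden, totally positive (TP2) Markov chain, and reported gains of 20–30%. This paper asks how large the gain can be. We start the chain in stationarity, fix the distribution of its nonnegative rewards, and maximize the revenue over the dynamics and the observation model. The benchmark is an exactly observed i.i.d. audience. (i) Under all four assumptions of that work, no chain beats the benchmark, for any number $L$ of ads. (ii) Without the fourth assumption, a best TP2 chain for $L=1$ splits the states into consecutive tiers and is i.i.d. within each tier. This fails for $L=2$. (iii) The supremum of the factor by which a TP2 chain beats the benchmark is $2$ for $L=1$, $3/2$ for $L=2$, and $1+(\log L-\log\log L+O(1))/(2L)$ as $L\to\infty$. The upper bounds in (iii) also hold for arbitrary dependence and a clairvoyant scheduler.

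**Index Terms:** advertisement scheduling, POMDP, multiple stopping, total positivity, extremal dependence, prophet inequality.

## I. Introduction

The audience of a live stream fluctuates, and an advertisement (ad) earns more when the audience is engaged. Krishnamurthy, Aprem and Bhatt [1] formulated the placement of $L$ ads as a partially observed Markov decision process (POMDP). Under four assumptions, they showed that a threshold policy is optimal. On models fitted to YouTube Live and Twitch, their policies beat periodic scheduling by 20–30%.

For a stationary audience, the revenue of a periodic schedule depends only on the distribution of the reward at a single time. The opportunistic revenue also depends on how the audience moves.

*Problem Formulation:* We fix that distribution and ask which dynamics allow the largest opportunistic revenue. The answer depends on the fourth assumption of [1], denoted (A4), which is introduced there as a technical condition. Our contribution has three parts. Throughout, the chain is stationary and the rewards are nonnegative and discounted.

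1. With (A4), the maximum over TP2 chains is attained by an exactly observed i.i.d. audience (Theorem 1).
2. Without (A4), we find the exact maximum for one ad and every reward distribution. The extremal chains for one ad need not be extremal for two (Theorem 2).
3. We determine the largest factor between the two maxima, exactly for $L\le2$ and up to $O(1/L)$ in general (Theorem 3).

*Structural Results:* Persistence has two opposite effects. It bunches good moments together, which lowers revenue. It can also tell the owner that no good moment is coming, so that the ads can be shown at once. Under (A4) the first effect always wins. Without (A4), the worst-case factor due to the second effect equals, up to $O(1/L)$, the factor due to arbitrary dependence and complete foresight together.

*Context:* The structure of multiple stopping in a hidden Markov chain is studied in [1]–[3]. The journal version [2] of [1] compares revenues under the copositive order on transition matrices. It does not maximize over chains with a given stationary distribution.

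The closest earlier work concerns one stop and a finite horizon. Rinott and Samuel-Cahn [4] showed that a form of negative dependence can only raise the stopping value above the independent one. Müller and Rüschendorf [5] found the extreme values over all joint laws with given marginals, where the maximum comes from strong negative dependence. Here the maximum is taken within a class of positively dependent processes.

Our general upper bound is a prophet inequality. For one stop, its factor $2$ is known for i.i.d. rewards with a geometric horizon [6]; see [7], [8] for other horizons and discount sequences. For $L$ stops and general independent rewards, Alaei [9] gives a factor $1+O(L^{-1/2})$. Logarithmic additive losses are known for particular distributions over a finite horizon [10]. Our bound is uniform over distributions and discount factors.

The proofs use two existing tools: ironing [11], [12], and the truncation bound for dependent maxima [13].

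Section II describes the model. Section III identifies the extremal chains, and Section IV bounds their advantage. Section V gives the examples. Proofs are in the appendices.

## II. Opportunistic Scheduling on Live Channels: Model and Problem Formulation

### A. Live Channel Model

1) **Engagement.** The engagement $X_0,X_1,\dots$ is a Markov chain on $\{1,\dots,S\}$ with transition matrix $P$. It starts from a stationary distribution $\nu$ with positive entries.

2) **Observations.** Before the decision at time $t$, the owner sees $Y_t$, drawn from row $X_t$ of an observation matrix $B$. Exact observation means $B=I$. The belief $\pi_t$ is the law of $X_t$ given $Y_0,\dots,Y_t$.

3) **Reward.** An ad shown in state $i$ earns $r(i)\ge0$, and $\bar r=\sum_i\nu(i)r(i)>0$. At most one ad is shown at each time, and at most $L$ in total.

Let $l_t$ be the number of ads left before the decision at time $t$, so $l_0=L$. For a discount factor $\rho\in(0,1)$, a policy earns
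$$J=\mathbb E\sum_{t\ge0}\rho^t r(X_t)(l_t-l_{t+1}).$$

A schedule with fixed times $t_1,\dots,t_L$ earns $\bar r\sum_k\rho^{t_k}$, whatever $P$ and $B$ are. For fixed $(\nu,r,\rho,L)$, maximizing the gain over a periodic schedule therefore means maximizing $J$.

### B. Stochastic Dynamic Programming

Let $Q$ be a transition matrix with stationary distribution $\nu$. Under exact observation, its value vectors satisfy
$$V^Q_0=0,\qquad V^Q_l=\max\{r+\rho QV^Q_{l-1},\ \rho QV^Q_l\}.\tag{1}$$
Write
$$W^Q_l=V^Q_l-V^Q_{l-1},\qquad J_L(Q)=\sum_i\nu(i)V^Q_L(i).$$

The benchmark is the i.i.d. chain, all of whose rows equal $\nu$. Put
$$\varphi(z)=\sum_i\nu(i)(r(i)-z)^+,\qquad \kappa=\frac{1-\rho}{\rho},$$
and define $z_l$ and $v_l$ recursively by
$$\varphi(z_l)=\kappa(z_1+\dots+z_l),\qquad v_l=\frac{z_1+\dots+z_l}{\rho}.\tag{2}$$
The function $\varphi(z)-\kappa z$ is continuous and strictly decreasing. Induction gives unique solutions with $z_1>z_2>\dots>0$.

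With $v_0=0$, the vectors $\rho v_{l-1}+\max\{r,z_l\}$ have mean $v_l$ and solve (1) for the i.i.d. chain. So the benchmark revenue is $v_L$.

## III. Extremal Engagement Dynamics: Structural Results

### A. Assumptions

We use the assumptions of [1]. "Decreasing" is meant weakly, and TP2 is defined in Appendix A.

- **(A1)** The vector $r$ is decreasing.
- **(A2)** The matrix $B$ is TP2, for some ordering of the observations.
- **(A3)** The matrix $P$ is TP2.
- **(A4)** The vector $(I-\rho P)r$ is decreasing.

We state (A4) in the form used in the proof in [1] and stated in [2].

A policy is *monotone* if it is a function of $(\pi_t,l_t)$ with the following property. For each $l$, among the beliefs that can occur, stopping at one belief implies stopping at every belief that is larger in the monotone likelihood ratio (MLR) order.

A chain $Q$ with stationary distribution $\nu$ is *less persistent* than $P$ if
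$$\mathbb P_Q(X_0\le i,\ X_1\le j)\le\mathbb P_P(X_0\le i,\ X_1\le j)\quad\text{for all }i,j.\tag{3}$$
This is the usual concordance order.

### B. Main Results

**Theorem 1.** *Assume (A1)–(A3), and let $L\ge1$.*

*A. Every monotone policy satisfies $J\le J_L(Q)$ for every TP2 chain $Q$ that is less persistent than $P$. In particular, $J\le v_L$.*

*B. If (A4) also holds, these bounds hold for every policy.*

The exactly observed i.i.d. chain satisfies (A2)–(A4) whenever $r$ is decreasing. So $v_L$ is the exact maximum revenue in the model class of [1]. Part A shows that any TP2 model exceeding it requires a non-monotone policy.

We now drop (A4) and define
$$M_L=\max\{J_L(P): P\text{ is TP2 with stationary distribution }\nu\}.$$
By Proposition 2 below, no observation model gives more than exact observation.

Partition the states into intervals $T_1,\dots,T_m$, called *tiers*. The associated *tiered chain* is
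$$\Pi(i,j)=\begin{cases}\nu(j)/\nu(T_a)&\text{if } i,j\in T_a,\\0&\text{if $i$ and $j$ lie in different tiers.}\end{cases}$$
It stays in its initial tier and is i.i.d. there. It is TP2, since it is block diagonal with nonnegative blocks of rank one. Its revenue is $\sum_a\nu(T_a)v_L(T_a)$, where $v_L(T)$ is given by (2) with $\nu$ conditioned on $T$. A tier with only zero rewards has value zero.

**Theorem 2.** *Assume (A1).*

*A. For one ad, some tiered chain is optimal among all TP2 chains:*
$$M_1=\max_{T_1,\dots,T_m}\ \sum_{a=1}^m\nu(T_a)\,v_1(T_a).\tag{4}$$

*B. For two ads, there are rewards, a discount factor and a four-state TP2 chain that earns strictly more than every tiered chain with the same reward distribution, on any number of states.*

The maximum in (4) is a longest path problem on the $S+1$ possible cut points, so it is easy to compute.

The proofs of Theorems 1 and 2A rest on three propositions. Write $\langle f,g\rangle=\sum_i\nu(i)f(i)g(i)$. The first proposition is the exactly observed case of the structure in [1]–[3]. We include a short proof.

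**Proposition 1.** *If $r$ is decreasing and $Q$ is TP2, then every $W_l^Q$ is decreasing. If $(I-\rho Q)r$ is also decreasing, a monotone policy is optimal under exact observation.*

The second is a form of the standard performance difference bound.

**Proposition 2.** *For any policy run on the chain $P$, let*
$$U_l(i)=\sum_{t\ge0}\rho^t\,\mathbb P(l_{t+1}\ge l\mid X_t=i).$$
*Then, for every $Q$ with stationary distribution $\nu$,*
$$J\le J_L(Q)+\rho\sum_{l=1}^L\langle U_l,(P-Q)W^Q_l\rangle.\tag{5}$$

The third produces the tiers. They are chosen before $f$, which allows us to apply it to the value function of the tiered chain itself.

**Proposition 3.** *For every $U\in\mathbb R^S$ there is a tiered chain $\Pi$ such that $\langle U,Pf\rangle\le\langle U,\Pi f\rangle$ for all decreasing $f$ and all TP2 chains $P$ with stationary distribution $\nu$.*

## IV. The Largest Advantage over an I.I.D. Audience

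Let $\gamma_L$ be the supremum of $M_L/v_L$ over all $S$, $\nu$, $\rho$ and all decreasing nonnegative $r\ne0$. Logarithms are natural.

**Theorem 3.**

*A. Let each $X_t$ have law $\nu$, with arbitrary dependence. Even a scheduler who sees the whole trajectory in advance earns at most*
$$v_L+z_L\Big(1+\tfrac12\log\frac{z_1}{z_L}\Big).\tag{6}$$

*B. We have $\gamma_1=2$ and $\gamma_2=3/2$. As $L\to\infty$,*
$$\gamma_L=1+\frac{\log L-\log\log L+O(1)}{2L}.$$
*The upper bounds follow from (6). The lower bounds use chains with two tiers.*

For $\theta>0$, define
$$D(\theta)=L\theta+\sum_{t\ge0}\sum_i\nu(i)\big(\rho^tr(i)-\theta\big)^+.$$
The next proposition gives Part A. Applied inside one tier, it also gives the asymptotic lower bound in Part B.

**Proposition 4.** *The quantity $D(z_L)$ is at most (6).*

## V. Examples

### A. Two-Tier Chains

Take a few rare *spike* states with large rewards, followed by two *base* states with reward $1$. The upper tier consists of the spikes and the first base state, and has a small mass $p$. The lower tier is the second base state.

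With an i.i.d. audience, the owner must keep ads in reserve to catch spikes, and these ads lose value while they wait. With the tiered chain, the reserve is needed in only a fraction $p$ of the sessions.

One spike suffices for $L\le2$. For large $L$ we use $k$ equally likely spikes with rewards $x_0,\dots,x_{k-1}$, where
$$x_j=\frac{(k+1)(k+2)}{(j+1)(j+2)},\qquad k=\Big\lfloor\sqrt{L/\log L}\Big\rfloor,\qquad p=\frac1{\log L}.\tag{7}$$

Exact observation and reducibility are not essential to these examples.

- Take Poisson viewer counts as in [1], with means $g_i=n(S+1-i)$ and click rates $r(i)/g_i$. As $n\to\infty$, one count identifies the state with probability tending to one. The optimal revenue then tends to $J_L(P)$.
- Let $K$ be an irreducible birth–death generator that is reversible for $\nu$. For small $\epsilon>0$, the chain $\Pi(I+\epsilon K)$ is irreducible and TP2. Its revenue tends to $J_L(\Pi)$ as $\epsilon\to0$.

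### B. A Chain That Beats All Tiered Chains for Two Ads

For Theorem 2B, let $\rho$ be small and take
$$P=\frac1{16}\begin{bmatrix}8&1&6&1\\8&1&6&1\\0&2&12&2\\0&2&12&2\end{bmatrix},\qquad \nu=\tfrac19(1,1,6,1),\qquad r=\big(1,\tfrac\rho4,\tfrac\rho4,0\big).\tag{8}$$
State 2 signals a possible spike. An owner who reaches it from the worthless state 4 still holds both ads. That owner can show one now and keep the other for the spike.

### C. The YouTube Live Model

The chain fitted to YouTube Live in [1] has $r=(184,139,102,66,37)$ and $\nu=(1,3,6,2,6)/18$. The fourth entry of $(I-\rho P)r$ exceeds the fifth by $29-30\rho$. So (A4) fails for every $\rho>29/30$, and the case without (A4) arises in that data.

For example, let $L=1$ and $\rho=0.99$. Then $\bar r\approx87.1$ and $v_1\approx157.3$. Bounding each tier by its largest reward shows that every nontrivial partition earns at most $141.5$. By (4), the largest possible gain over the best fixed time, among all TP2 chains with these $\nu$ and $r$, is about 81%.

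## VI. Conclusion

For a stationary audience with a given reward distribution, the assumptions of [1] cap the revenue at that of an exactly observed i.i.d. audience. Total positivity alone allows up to twice as much for one ad, and a relative excess asymptotic to $(\log L)/(2L)$ for many ads. We have not determined the exact value of $\gamma_L$ for $L\ge3$, or the extremal chain for a general distribution when $L\ge2$ and (A4) is dropped.

## Appendix A: Preliminaries and Definitions

A nonnegative matrix is *TP2* if all its $2\times2$ minors are nonnegative. For nonnegative vectors, the *MLR order* $a\ge_r b$ means $a(i)b(j)\ge a(j)b(i)$ for all $i<j$.

We use two standard facts [14].

- **(F1)** A product of TP2 matrices is TP2.
- **(F2)** The rows of a TP2 stochastic matrix are stochastically ordered. In particular, it maps decreasing vectors to decreasing vectors.

Let $\mathbf 1_k$ be the indicator of $\{1,\dots,k\}$. Every decreasing vector is a constant plus a nonnegative combination of the $\mathbf 1_k$.

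## Appendix B: Proofs for Section III

### A. Proof of Proposition 1

Drop the superscript $Q$. Let $G_l=r-\rho QW_l$ for $l\ge1$, and set $G_0^+=0$. By (1), it is optimal to stop where $G_l\ge0$, and $V_l=\rho QV_l+G_l^+$. Subtracting consecutive equations gives
$$r-W_l=\min\{G_l,0\}+G_{l-1}^+.\tag{9}$$
Hence
$$G_l=(I-\rho Q)r+\rho Q\big(\min\{G_l,0\}+G_{l-1}^+\big).\tag{10}$$

The right side of (10) is an order-preserving contraction in $G_l$, and it increases with $G_{l-1}^+$. Starting from $G_1^+\ge G_0^+$, induction gives $G_l\ge G_{l-1}$ for $l\ge2$. Therefore (9) becomes
$$W_1=\max\{r,\rho QW_1\},\qquad W_l=\min\big\{\rho QW_{l-1},\ \max\{r,\rho QW_l\}\big\}.$$
By (F2) and induction, $W_l$ is the fixed point of a contraction that preserves decreasing vectors. So $W_l$ is decreasing.

If $(I-\rho Q)r$ is decreasing, the same argument applied to (10) shows that $G_l$ is decreasing. Each stopping set is then an initial interval of states, so the policy is monotone. ∎

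### B. Proof of Proposition 2

By (1), whichever action is taken,
$$r(X_t)(l_t-l_{t+1})\le V^Q_{l_t}(X_t)-\rho\,(QV^Q_{l_{t+1}})(X_t).$$
Given $X_t$, the state $X_{t+1}$ is independent of $l_{t+1}$. Thus
$$\mathbb E\,V^Q_{l_{t+1}}(X_{t+1})=\mathbb E\,(PV^Q_{l_{t+1}})(X_t).$$
Multiply the inequality by $\rho^t$, take expectations and sum:
$$J\le J_L(Q)+\sum_{t\ge0}\rho^{t+1}\,\mathbb E\big[((P-Q)V^Q_{l_{t+1}})(X_t)\big].$$
Substitute $V^Q_m=\sum_{l\le m}W^Q_l$ and use $X_t\sim\nu$ to obtain (5). ∎

### C. Proof of Proposition 3

Take the least concave majorant of the points
$$\Big(\sum_{i\le k}\nu(i),\ \sum_{i\le k}\nu(i)U(i)\Big),\qquad k=0,\dots,S,$$
and cut the states into tiers at its vertices. Its slopes form the vector $\bar U=\Pi U$. So $\bar U$ is decreasing, and $\langle U,\mathbf 1_k\rangle\le\langle\bar U,\mathbf 1_k\rangle$ for all $k$, with equality at $k=S$. Since $Pf$ is decreasing by (F2),
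$$\langle U,Pf\rangle\le\langle\bar U,Pf\rangle.$$

By stationarity,
$$\langle\mathbf 1_j,P\mathbf 1_k\rangle=\mathbb P(X_0\le j,\ X_1\le k)\le\langle\mathbf 1_j,\mathbf 1_k\rangle,$$
with equality when $j=S$ or $k=S$. Expand the decreasing vectors $\bar U$ and $f$ in these indicators. Since $\Pi$ is self-adjoint, this gives
$$\langle\bar U,Pf\rangle\le\langle\bar U,f\rangle=\langle U,\Pi f\rangle.\qquad∎$$

### D. Proof of Theorem 1

**Part A.** We first show that $U_l$ is increasing for a monotone policy. Fix $t$ and states $i<j$. The reversed chain has entries $\nu(b)P(b,a)/\nu(a)$, so it is TP2. By (F2), we can couple a history conditioned on $X_t=i$ with a barred history conditioned on $\bar X_t=j$ so that
$$X_s\le\bar X_s,\qquad Y_s\le\bar Y_s\qquad(0\le s\le t).$$

Let $B_y$ be the diagonal matrix formed from column $y$ of $B$. The beliefs satisfy $\pi_0\propto B_{Y_0}\nu$ and $\pi_s\propto B_{Y_s}P'\pi_{s-1}$. If $a\ge_r b$, then $P'a\ge_rP'b$ by (F1), and $B_ya\ge_rB_{\bar y}b$ for $y\le\bar y$ by (A2). Hence $\pi_s\ge_r\bar\pi_s$ for all $s\le t$.

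It follows by induction that $l_s\le\bar l_s$ for $s\le t+1$. Indeed, a strict inequality cannot be reversed in one step. When the counts are equal, a stop in the barred history forces a stop in the other. Thus $U_l(i)\le U_l(j)$.

Now $-U_l$ is decreasing, and so is $W_l^Q$ by Proposition 1. Condition (3) says that $\langle\mathbf 1_i,(P-Q)\mathbf 1_j\rangle\ge0$. This bilinear form vanishes when either argument is constant. Every term of the sum in (5) is therefore nonpositive, and $J\le J_L(Q)$.

Finally, $P\mathbf 1_j$ is decreasing, so its $\nu$-average over $\{1,\dots,i\}$ is at least its overall average. This is (3) for the i.i.d. chain, and gives $J\le v_L$.

**Part B.** Proposition 2 with $Q=P$ gives $J\le J_L(P)$ for every policy. By (A4) and Proposition 1, a monotone policy earns $J_L(P)$ when $B=I$. Apply Part A to that policy. ∎

### E. Proof of Theorem 2

**Part A.** Take any TP2 chain and any policy. Let $\Pi$ be the tiered chain that Proposition 3 associates with $U_1$. On a tier $T$,
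$$W_1^\Pi(i)=V_1^\Pi(i)=\max\{r(i),\ \rho v_1(T)\}.$$
This is decreasing within $T$ and lies between the smallest and largest rewards in $T$. By (A1), it is decreasing on the whole state space.

Propositions 2 and 3 now give $J\le J_1(\Pi)$. Since tiered chains are TP2, equality holds in (4).

**Part B.** The matrix in (8) preserves $\nu$. It is TP2 because its two distinct rows are proportional outside the first column, where the lower row vanishes.

Use the following policy. At time 0, show an ad unless $X_0=4$. At time 1, show an ad unless $X_0\ne4$ and $X_1=2$. At time 2, show any remaining ad. We have
$$\mathbb P(X_0\ne4,\ X_1=2)=\tfrac7{72},\qquad \mathbb P(X_1=2,\ X_2=1)=\tfrac1{18}.$$
An ad remains at time 2 whenever $X_1=2$. Hence
$$J_2(P)\ge(1+\rho)\bar r+\rho^2\big(\tfrac1{18}-\tfrac7{288}\big)=(1+\rho)\bar r+\frac{\rho^2}{32}.\tag{11}$$

Now consider a tier in which the rewards $1,\rho/4,0$ have conditional probabilities $a,b,c$. Let $R$ be its reward, let $m=\mathbb ER$, and put $\delta=a^2+b\min\{a,1/4\}$. Its i.i.d. values satisfy
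$$v_1=m+\mathbb E(z_1-R)^+,\qquad v_2=m+z_1+\mathbb E(z_2-R)^+,$$
with $z_1=\rho v_1$ and $z_2=\rho(v_2-v_1)$.

The error terms below are uniform in $a,b,c$. Since $z_1=\rho a+O(\rho^2)$,
$$v_1=m+\rho(a-\delta)+O(\rho^2).$$
Also $v_2-v_1\le z_1\le\rho$, so $z_2\le\rho^2$. For $\rho\le1/4$ this gives $\mathbb E(z_2-R)^+=cz_2$ and $z_2=\rho^2\delta+O(\rho^3)$. Therefore
$$v_2=(1+\rho)m+\rho^2\big(a-(1-c)\delta\big)+O(\rho^3).$$

We claim that $(1-c)\delta\ge3a/4$. This is trivial if $a=0$. If $a>0$ and $c>0$, the tier contains the whole middle mass $7/9$, so $a,c\le1/8$. Two cases remain.

- If $0<a\le1/4$, then $(1-c)\delta=a(1-c)^2\ge49a/64$.
- If $a>1/4$, then $c=0$ and $\delta=3a/4+(a-1/2)^2$.

This proves the claim. The mean of $a$ over the tiers is $1/9$, so every tiered chain earns at most
$$(1+\rho)\bar r+\frac{\rho^2}{36}+O(\rho^3).$$
For small $\rho$ this is less than (11). ∎

## Appendix C: Proofs for Section IV

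### A. Proof of Proposition 4

Put $\theta=z_L$. By (2), $\varphi(\theta)=(1-\rho)v_L$ and $\varphi(z_l)-\varphi(z_{l-1})=\kappa z_l$. The function $\varphi$ is convex and decreasing. It therefore lies below its chords between consecutive thresholds, and below $\varphi(z_1)$ beyond $z_1$. For $z\ge\theta$ this reads
$$\varphi(z)\le(1-\rho)v_L-\sum_{l=2}^L\frac{\kappa z_l}{z_{l-1}-z_l}\int_{z_l}^{z_{l-1}}\mathbf 1\{s\le z\}\,ds.\tag{12}$$

For $s\ge\theta$, the first $t\ge0$ with $\rho^t\le\theta/s$ satisfies $\rho^t\ge\rho\theta/s$. Thus
$$\sum_{t\ge0}\rho^t\,\mathbf 1\{s\le\theta\rho^{-t}\}\ge\frac{\theta}{\kappa s}.$$

Substitute (12) into $D(\theta)=L\theta+\sum_t\rho^t\varphi(\theta\rho^{-t})$. With $a_l=\log(z_{l-1}/z_l)$, we obtain
$$D(\theta)\le v_L+L\theta-\theta\sum_{l=2}^L\frac{a_l}{e^{a_l}-1}.$$
For $a>0$,
$$\frac a{e^a-1}=\frac a2\coth\frac a2-\frac a2\ge1-\frac a2.$$
Since $\sum_{l=2}^La_l=\log(z_1/z_L)$, the proposition follows. ∎

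### B. Proof of Theorem 3

**Part A.** For every trajectory and every set $\mathcal T$ of at most $L$ times,
$$\sum_{t\in\mathcal T}\rho^tr(X_t)\le Lz_L+\sum_{t\ge0}\big(\rho^tr(X_t)-z_L\big)^+.$$
The right side has expectation $D(z_L)$. Apply Proposition 4.

**Upper bounds in Part B.** Let $\zeta=z_1/z_L$. Since $v_L\ge z_L(\zeta+L-1)$, Part A gives
$$\frac{M_L}{v_L}\le1+\frac{1+\frac12\log\zeta}{\zeta+L-1}.$$
For $L=1$ we have $\zeta=1$, so $\gamma_1\le2$.

For $L\ge2$, let $\zeta_L\ge1$ solve $\zeta_L(1+\log\zeta_L)=L-1$. The tangent bound $\log\zeta\le\log\zeta_L+\zeta/\zeta_L-1$ yields
$$\gamma_L\le1+\frac1{2\zeta_L}=1+\frac{1+\log\zeta_L}{2(L-1)}.$$
Here $\zeta_2=1$, and $\log\zeta_L=\log L-\log\log L+o(1)$ as $L\to\infty$. These are the required upper bounds.

**Lower bounds for $L\le2$.** Use the chain of Section V-A with one spike, of reward $1+p^{-2}$ and stationary probability $p^2\kappa$. Take $\rho$ close enough to 1 that this probability is less than $p$. Then $\varphi(1)=\kappa$, so $z_1=1$ and $v_L\le L/\rho$.

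Let $\rho\to1$. In the lower tier, showing all the ads immediately earns $L$ in the limit. In the upper tier, a spike has probability $p\kappa$ at each time. Waiting for the first spike earns
$$\frac{(1+p^{-2})\,p\kappa}{1-\rho+\rho p\kappa}\longrightarrow\frac{1+p^2}{p(1+p)}.$$
Consequently
$$\gamma_L\ge\frac1L\Big((1-p)L+\frac{1+p^2}{1+p}\Big).$$
Letting $p\to0$ gives $\gamma_L\ge1+1/L$. Hence $\gamma_1=2$ and $\gamma_2=3/2$.

**Lower bound for large $L$.** Use the parameters (7), and give each spike stationary probability $\kappa/2$. We keep $L$ fixed and let $\rho\to1$, so that $k\kappa/2<p$.

*Step 1: the benchmark.* Extend (7) by $x_k=1$. We have $\varphi(x_0)=0$ and, for $1\le l\le k$,
$$\varphi(x_l)-\varphi(x_{l-1})=\frac{\kappa l}2(x_{l-1}-x_l)=\kappa x_l.$$
So $z_l=x_l$ for $l\le k$, and $z_l<1$ afterwards. Since $\sum_{l=1}^kx_l=k(k+1)/2$,
$$\rho v_L\le L+\frac{k(k-1)}2.\tag{13}$$

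*Step 2: the upper tier.* Let $R$ be the reward conditioned on the upper tier, and mark the quantities of that tier with tildes. Put
$$A=\sum_{t\ge0}\mathbb E(\rho^tR-1)^+,\qquad N=\sum_{t\ge0}\mathbb P(\rho^tR>1).$$
Only spikes contribute, each with probability $\kappa/(2p)$. As $\rho\to1$, these Riemann sums converge to
$$A_*=\frac1{2p}\sum_{j=0}^{k-1}(x_j-1-\log x_j),\qquad N_*=\frac1{2p}\sum_{j=0}^{k-1}\log x_j.$$
Telescoping gives $\sum_{j<k}x_j=k(k+2)$. Stirling's formula gives
$$\sum_{j<k}\log x_j=\log\frac{(k+1)^k(k+2)^k}{k!\,(k+1)!}=2k-2\log k+O(1).$$
Thus
$$pA_*=\frac{k(k-1)}2+\log k+O(1),\qquad N_*=O\big(\sqrt{L\log L}\big).\tag{14}$$

Let $\theta=\tilde z_L$. All thresholds are at most $x_0$, and $R\ge1$. By (2),
$$(1-\theta)^+\le\tilde\varphi(\theta)\le\kappa Lx_0\longrightarrow0.$$
Pass to a sequence $\rho\to1$ along which $\theta\to\theta_*\ge1$.

Keeping only the terms with $\rho^tR>1$ shows that $\tilde D(\theta)\ge L\theta+A-(\theta-1)N$. Proposition 4, applied to the upper tier, now gives
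$$\tilde v_L\ge\theta\Big(L-1-\tfrac12\log\frac{x_0}\theta\Big)+A-(\theta-1)N.$$
Set $L'=L-1-\frac12\log x_0$. For large $L$, (14) gives $N_*\le L'$. Therefore
$$\liminf\tilde v_L\ge L'+A_*+(\theta_*-1)(L'-N_*)\ge L'+A_*.$$

*Step 3: the comparison.* The lower tier earns $L$ in the limit. Since $p(L-L')=O(1)$, the tiered chain earns in the limit at least
$$(1-p)L+p(L'+A_*)=L+\frac{k(k-1)}2+\log k+O(1).$$
Divide by (13) and use $k^2\le L/\log L$:
$$\gamma_L\ge1+\frac{\log k+O(1)}{L+k(k-1)/2}=1+\frac{\log L-\log\log L+O(1)}{2L}.\qquad∎$$
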